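# Exact Compact Formulations for Online Advertisement Allocation Under Two-Level Nested Logit Choices

Claude

*Autonomous unpublished manuscript*

Target-based ad allocation scales when the achievable click-through targets have a small description. Such descriptions are known for the multinomial logit model and a few relatives. We determine when they exist for the two-level nested logit model, with dissimilarity parameters in $(0,1]$ and limits on the number of ads shown in total and from each nest. For fixed rational parameters, the achievable targets are exactly the projection of a second-order cone program. Its size is polynomial in the number of ads and the logarithm of the resolution of their weights. For fixed irrational parameters, semidefinite and power cones together give an exact formulation of polynomial size. Simpler formulations fail. For any parameter below one and almost all weights, a nest with $D$ offer-sets forces every exact linear formulation to have size $\Omega(\sqrt{D/\log D})$. If the parameter is irrational, every exact semidefinite formulation has size $\Omega(\sqrt D)$. These obstructions concern exactness only: a linear program attains relative error $\varepsilon$ with size quadratic in $\log(1/\varepsilon)$.

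*Key words:* Online Advertising Platform, Nested Logit, Sales-Based Formulation, Conic Optimization, Extension Complexity

## 1. Introduction

A sponsored-product page has a few slots, and the ads placed in them compete for one customer's attention. The platform must fill these slots while respecting budgets, click-through requirements, and fairness across customer groups. The standard planning model has one variable for each set of ads that might be displayed, so its size is of order $n^K$ for $n$ ads and $K$ slots.

Li, Rong, Zhang, and Zheng (2023) avoid this enumeration with their *two-stage target-debt* (TTD) framework. The first stage chooses a click-through target for each ad and customer type. The second delivers the targets by favoring ads that have fallen behind. The first stage needs a small description of the targets that can be delivered, and Li et al. give one for the multinomial logit (MNL), independent, and generalized attraction models.

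Nested logit is missing from this list. It is the standard model of closer substitution among similar products, and Li et al. count it among the models with a tractable second stage. The same gap appears in network revenue management, where compact *sales-based* programs are known for several choice models. We know of no exact one for nested logit, and of no proof that one cannot exist. We therefore ask:

> *Under nested logit choices and limited slots, can the achievable click-through targets be described exactly by a program of polynomial size, and what kind of program does it take?*

### 1.1. Main Contributions

We answer this question for the two-level model with dissimilarity parameters in $(0,1]$ and no within-nest no-click option. Table 1 gives the answer when all nests share a fixed parameter $\gamma$. "Yes" means that every instance has an exact formulation of size polynomial in $n$ and $\log\kappa$, where $\kappa$ measures the resolution of the weights (Section 3.1). "No" means that some instances with $\kappa=O(n^2)$ need size exponential in $n$.

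| Formulation | $\gamma=1$ (MNL) | $\gamma<1$ rational | $\gamma$ irrational |
|---|---|---|---|
| Linear | Yes (known) | No | No |
| Second-order cone | Yes | Yes | No |
| Semidefinite | Yes | Yes | No |
| Semidefinite and power cones | Yes | Yes | Yes |

**Table 1 Existence of Exact Compact Formulations**

**Reformulation under limited slots.** We encode a set of $k$ ads by how far each member has moved up the ranking by weight. The slot limit then becomes a system of order constraints, and each nest reduces to the convex envelope of a concave function on a cube.

**Exact conic programs.** This envelope can have factorially many linear pieces. For rational parameters, one sum-of-squares identity certifies all of them and gives a small semidefinite program (Theorem 1). A second construction corrects a very accurate linear program with a slightly curved convex term. The correction removes the error entirely and gives a second-order cone program (Theorem 2). The same device handles irrational parameters with power cones (Theorem 3).

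**Lower bounds.** The choice probabilities of different offer-sets satisfy too few algebraic relations to come from a small linear program. For irrational parameters they cannot come from a small semidefinite program either. The bounds hold for almost all weights, and the linear bound also holds for explicit integer weights when $\gamma$ is rational (Theorem 4).

Section 2 reviews related work and Section 3 presents the model. Section 4 reformulates feasibility, Section 5 gives the constructions, and Section 6 gives the lower bounds. Section 7 concludes. Proofs are in the Appendix.

## 2. Literature Review

This work draws on four streams of research.

**Sales-based formulations.** The choice-based linear program has one variable per offer-set (Liu and van Ryzin 2008). Compact equivalents exist for the generalized attraction model (Gallego et al. 2015), the Markov chain model (Feldman and Topaloglu 2017), and MNL with limited slots (Li et al. 2023, Proposition 1). Conic reformulations of logit models are also known when the decisions are continuous prices or attributes (Shao and Kleywegt 2020). Our decisions are discrete offer-sets.

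**Nested logit assortment optimization.** For given revenues, an optimal offer-set can be found in polynomial time. This holds without constraints (Davis et al. 2014), with a limit for each nest (Gallego and Topaloglu 2014), and with a limit across nests (Feldman and Topaloglu 2015). The linear programs in these papers use candidate sets that depend on the revenues. They give an oracle for column generation or the ellipsoid method, but they do not describe the set of achievable targets. Our allocation of slots across nests uses the usual dynamic programming network, as in the last of these papers.

**Convex hulls for concave functions of weighted sums.** Such functions are submodular, so their convex envelope is the Lovász extension (Lovász 1983). Atamtürk and Narayanan (2008) use the resulting exponential family of inequalities. Yu and Küçükyavuz (2023) study the hull under a cardinality constraint, mainly for two distinct weights. We obtain compact lifts for arbitrary weights.

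Several of our tools have precedents. The linear program in Lemma 3 is analogous to the quadratic-size description of a queueing polymatroid by Bertsimas et al. (1994). The binary-tree form of the arithmetic-geometric mean inequality is standard (Ben-Tal and Nemirovski 2001). Scheiderer (2021) shows that closed convex semialgebraic sets in the plane are second-order cone representable. Lemma 6 proves a size bound for the particular curves we need.

**Extension complexity.** Lower bounds on formulation size begin with Yannakakis (1991); Fawzi et al. (2022) survey the area. Our linear bound adapts the dimension argument of Shoup and Smolensky (1997) from arithmetic complexity. Our semidefinite bound counts transcendence degree, as Fiorini et al. (2012) and Gouveia et al. (2015) do for generic polytopes. A nested logit polytope is far from generic, since $n+1$ numbers determine it. The independence has to come from the exponent instead.

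## 3. Model

### 3.1. Model Setup

**Ads and nests.** Fix one customer type. The ads $\mathcal N=\{1,\dots,n\}$ are partitioned into nests $\mathcal N_1,\dots,\mathcal N_L$. Ad $i$ has weight $v_i>0$, and nest $\ell$ has dissimilarity parameter $\gamma_\ell\in(0,1]$. Write $\beta_\ell=1-\gamma_\ell$, $S_\ell=S\cap\mathcal N_\ell$, and $v(S)=\sum_{i\in S}v_i$.

**Click-throughs.** A customer shown $S$ clicks ad $i\in S_\ell$ with probability

$$\phi_i(S)=\frac{v_i\,v(S_\ell)^{-\beta_\ell}}{1+\sum_{\ell'}v(S_{\ell'})^{\gamma_{\ell'}}},\tag{1}$$

and $\phi_i(S)=0$ for $i\notin S$.

**Offer-sets.** The feasible offer-sets are $\mathfrak S=\{S:|S|\le K,\ |S_\ell|\le K_\ell\text{ for all }\ell\}$, where $1\le K\le n$ and $K_\ell\le|\mathcal N_\ell|$. The *target polytope* is

$$\mathcal A=\operatorname{conv}\{\boldsymbol\phi(S):S\in\mathfrak S\}.$$

**Resolution.** Let $\Delta$ be the smallest positive difference between two of the numbers $0,v_1,\dots,v_n$. Put $\kappa=2K\max_i v_i/\Delta$. For rational weights, $\log\kappa$ is polynomial in the input length.

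### 3.2. Target Problem Formulation

Each customer type $j$ has an arrival probability $p^j$ and its own polytope $\mathcal A^j$. The first stage of TTD is

$$\max_{\boldsymbol\alpha}\ \sum_{i,j}r_i^j\alpha_i^j+\lambda F(\boldsymbol\alpha)\quad\text{s.t.}\quad\boldsymbol\alpha^j\in p^j\mathcal A^j\ \text{ for all }j,\qquad\boldsymbol\alpha\in\mathcal B.\tag{OTP}$$

Here $r_i^j$ is the value of a click, $F$ is a concave fairness metric, and $\lambda\ge0$. The polyhedron $\mathcal B$ holds the budgets and click-through requirements. Only the sets $\mathcal A^j$ lack an explicit small description.

**Definition 1.** A *formulation* of a set writes it as an affine image of $\{\boldsymbol z\in\mathcal C:E\boldsymbol z=\boldsymbol b\}$, where $\mathcal C$ is a cone. Its *size* is $\dim\mathcal C$. It is *linear* if $\mathcal C$ is an orthant and *semidefinite* if $\mathcal C$ is a product of positive semidefinite cones. It is a *second-order cone* formulation if these factors have order at most two. Coefficients may be arbitrary real numbers.

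For linear formulations of a polytope, this is the usual count of inequalities. A *power cone* is $\{\boldsymbol x\in\mathbb R_+^2\times\mathbb R:x_1^\theta x_2^{1-\theta}\ge|x_3|\}$ for some $\theta\in(0,1)$.

## 4. Reformulation and Feasibility Conditions

### 4.1. Decomposition by Nests

Let $\boldsymbol c=(c_0,\dots,c_M)\ge\boldsymbol0$, and put $V(\boldsymbol s)=c_0+\sum_{e\ge1}c_es_e$ for $\boldsymbol s\in\{0,1\}^M$. For a function $g$, define

$$\mathcal K(g,\boldsymbol c)=\Big\{(\boldsymbol y,w):\ \boldsymbol y=\sum_{\boldsymbol s}\mu_{\boldsymbol s}(1,\boldsymbol s),\ \ w\ge\sum_{\boldsymbol s}\mu_{\boldsymbol s}\,g(V(\boldsymbol s))\ \text{ for some }\boldsymbol\mu\ge\boldsymbol0\Big\},$$

where $\boldsymbol y=(y_0,\dots,y_M)$. Define $\mathcal K_k(g,\boldsymbol c)$ in the same way, using only vectors $\boldsymbol s$ with exactly $k$ ones.

The *slot network* has nodes $(\ell,k')$ for $0\le\ell\le L$ and $0\le k'\le K$. An arc labeled $k$ joins $(\ell-1,k')$ to $(\ell,k'+k)$ whenever $0\le k\le K_\ell$ and $k'+k\le K$. Given a flow, let $w_{\ell k}$ be its total on the arcs labeled $k$ that enter layer $\ell$.

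**Proposition 1.** *The polytope $\mathcal A$ is downward closed in $\mathbb R^n_+$. Moreover, $\boldsymbol\alpha\in\mathcal A$ if and only if there are a nonnegative flow of value $1-\sum_i\alpha_i$ from $(0,0)$ to layer $L$, and vectors $\boldsymbol y^{\ell k}$ for $1\le k\le\min(K,K_\ell)$, such that*

$$(\boldsymbol y^{\ell k},w_{\ell k})\in\mathcal K_k\big(V^{\beta_\ell},(0,(v_i)_{i\in\mathcal N_\ell})\big),\qquad\alpha_i=v_i\sum_k y^{\ell k}_i\quad(i\in\mathcal N_\ell).\tag{2}$$

Li et al. call a target single-period feasible if some static policy meets or exceeds it. By downward closure, this is the same as the constraint in (OTP).

### 4.2. Removing the Slot Limit

Assume $c_0>0$ and fix an ordering of the coordinates $1,\dots,M$. Its *chain* consists of the vectors $\boldsymbol s^0,\dots,\boldsymbol s^M$, where $\boldsymbol s^e$ has ones in the first $e$ positions. Put

$$V_e=V(\boldsymbol s^e),\qquad\Delta_eg=g(V_e)-g(V_{e-1}),\qquad I_g(\boldsymbol y)=g(V_0)y_0+\sum_{e\ge1}y_e\,\Delta_eg.$$

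Write $I_g(\boldsymbol s)$ for $I_g(1,\boldsymbol s)$. This affine function agrees with $g(V(\boldsymbol s))$ on the chain, and everywhere if $g$ is affine.

**Lemma 1.** *(a) Let $g$ be concave. Then $(\boldsymbol y,w)\in\mathcal K(g,\boldsymbol c)$ if and only if $0\le y_e\le y_0$ for $0\le e\le M$, and $w\ge I_g(\boldsymbol y)$ for an ordering with $y_1\ge\dots\ge y_M$.*

*(b) For any ordering, if $g''\le-\omega<0$ on $[V_0,V_M]$ and $\boldsymbol s$ is off the chain, then $g(V(\boldsymbol s))-I_g(\boldsymbol s)\ge\omega(\min_ec_e)^2$.*

*(c) For any ordering, any functions $g,\tilde g$, and any $\boldsymbol s\in\{0,1\}^M$,*

$$I_{g\tilde g}(\boldsymbol s)=I_g(\boldsymbol s)I_{\tilde g}(\boldsymbol s)+\sum_{1\le e<f\le M}(1-s_e)s_f\,(\Delta_eg\,\Delta_f\tilde g+\Delta_fg\,\Delta_e\tilde g).\tag{3}$$

Part (a) is Lovász's theorem for these functions. It does not apply to $\mathcal K_k$ directly, because the sets on a chain have different sizes. A change of coordinates resolves this.

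**Lemma 2.** *Let $g$ be concave, $a_0\ge0$, $0\le a_1\le\dots\le a_N$, and $0\le k\le N$. Suppose $c_0:=a_0+a_1+\dots+a_k>0$. Introduce $M=k(N-k)$ coordinates $(i,b)$, where $1\le i\le k$ and $i\le b<N-k+i$, with weights $c_{(i,b)}=a_{b+1}-a_b$. Then $\mathcal K_k(g,\boldsymbol a)$ is a linear image of the set of $(\boldsymbol y,w)\in\mathcal K(g,\boldsymbol c)$ satisfying*

$$y_{(i,b+1)}\le y_{(i,b)}\le y_{(i+1,b+1)}\tag{4}$$

*wherever these coordinates exist.*

By Proposition 1 and Lemma 2, it remains to formulate $\mathcal K(h,\boldsymbol c)$ for $h(V)=V^\beta$, once for each nest $\ell$ and count $k$, with $M\le K|\mathcal N_\ell|$.

## 5. Compact Programs for Target Optimization

### 5.1. Semidefinite Formulation

We start with a case in which the answer is short.

**Example 1.** Suppose that every $\gamma_\ell=1/2$ and that there are no slot limits. For $\boldsymbol\alpha\ge\boldsymbol0$, put $\alpha_0=1-\sum_i\alpha_i$ and $\boldsymbol y^\ell=(\alpha_i/v_i)_{i\in\mathcal N_\ell}$. Then $\boldsymbol\alpha\in\mathcal A$ if and only if each nest has a symmetric matrix $Z$ with

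$$\begin{pmatrix}\alpha_0&(\boldsymbol y^\ell)^\top\\\boldsymbol y^\ell&Z\end{pmatrix}\succeq0,\qquad Z_{ii'}\le Z_{ii}\ \text{ for all }i,i',\qquad\sum_{i\in\mathcal N_\ell}v_iZ_{ii}\le\alpha_0.\tag{5}$$

These constraints replace the MNL inequalities $\alpha_i/v_i\le\alpha_0$.

**Theorem 1.** *Suppose every $\gamma_\ell$ is rational with denominator at most $q$, where $q\ge2$. Then $\mathcal A$ has a semidefinite formulation of size $O(n^2K^3\log q\,\log\kappa)$.*

The proof writes the gap between $V^\beta$ and a tangent line as a sum of squares. On a suitable range, each squared function is increasing. Identity (3) then expresses the slack of every inequality $w\ge I_h(\boldsymbol y)$ through one small list of nonnegative terms, the same for all orderings.

### 5.2. Second-Order Cone Formulation and General Parameters

Large semidefinite blocks are not needed.

**Theorem 2.** *Under the hypothesis of Theorem 1, $\mathcal A$ has a second-order cone formulation of size polynomial in $n$, $q$, and $\log\kappa$.*

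We split $h=g+\rho$, where $g$ is rational and concave, and $\rho$ is convex and almost affine. A linear program handles $g$. We treat each cardinality separately and bound the mean of $\rho$ by Jensen's inequality. That step loses a little, but a chain contains only one vector of each cardinality. For the inequality of a given chain, the loss is zero at that vector, and elsewhere it is smaller than the margin in Lemma 1(b). The resulting formulation is therefore exact.

**Theorem 3.** *Let the parameters $\gamma_\ell\in(0,1]$ be arbitrary.*

*(a) $\mathcal A$ has a formulation over a product of semidefinite and power cones. Its size is polynomial in $n$, $\log\kappa$, and the largest value of $\log(1/(\beta_\ell\gamma_\ell))$ over nests with $\gamma_\ell<1$.*

*(b) For each $\varepsilon\in(0,1)$, some polytope $\mathcal A_\varepsilon$ with $(1+\varepsilon)^{-1}\mathcal A\subseteq\mathcal A_\varepsilon\subseteq\mathcal A$ has a linear formulation of size $O(n^2K^3\log^2(\kappa/\varepsilon))$.*

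### 5.3. Discussions

**The first stage of TTD.** The formulations do not depend on click values, budgets, or the fairness metric. The max-min, Gini mean difference, and disparate impact metrics of Li et al. are polyhedral. With these metrics and fixed rational dissimilarity parameters, (OTP) is one second-order cone program of polynomial size. The second stage needs no change. Replacing $\mathcal B$ by resource capacities gives an exact sales-based program for network revenue management.

**Recovering offer-sets.** The proofs of Proposition 1 and Lemma 2 recover a randomized policy by flow decomposition and sorting. For each nest and count $k$, it uses at most $k(|\mathcal N_\ell|-k)+1$ nonempty subsets of the nest.

**Computation.** Our bounds count variables, not bits or solver time, and we report no experiments. The polynomial in Theorem 2 has high degree. Theorems 1 and 3(b) are the more likely starting points for an implementation.

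## 6. Lower Bounds

Consider one nest with $n$ ads, $K$ slots, and parameter $\gamma\in(0,1)$. Let $D=\sum_{k=1}^K\binom nk$ be the number of nonempty offer-sets. The bounds extend to any model containing this nest, because its polytope is the face on which all other ads have zero targets.

**Theorem 4.** *(a) For Lebesgue-almost every $\boldsymbol v\in\mathbb R^n_{>0}$, the size $R$ of any linear formulation of $\mathcal A$ satisfies*

$$(R+1)^2\ge\frac{D}{2\log_2(D+1)}.\tag{6}$$

*(b) Let $\gamma$ be rational, $b\ge2$ an integer, and $n=K(b-1)$. Let the weights be the integers $db^i$ with $1\le d<b$ and $0\le i<K$. Then (6) holds with $D$ replaced by the number of primes below $b^K$. In particular, $K=n$ and $v_i=2^{i-1}$ give $R=\Omega(2^{n/2}/n)$.*

*(c) If $\gamma$ is irrational, then for almost every $\boldsymbol v$ the size $R$ of any semidefinite formulation satisfies $(R+1)^2\ge D/2$.*

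Thus an exact linear program can at best take roughly the square root of the size of full enumeration. By Theorem 3(b), no comparable bound holds for approximate formulations at ordinary precision.

**Corollary 1.** *Fix $\gamma\in(0,1]$ and consider all instances whose nests have parameter $\gamma$. They admit exact linear formulations of size polynomial in $n$ and $\log\kappa$ if and only if $\gamma=1$. They admit such second-order cone formulations, or such semidefinite formulations, if and only if $\gamma$ is rational.*

## 7. Conclusion

Every two-level nested logit model with fixed dissimilarity parameters in $(0,1]$ has an exact compact target formulation, even with limited slots. The arithmetic of the parameters decides whether linear or second-order cone constraints suffice. We leave open whether trees with three or more levels have exact compact formulations, and whether the dependence on $q$ in Theorem 2 can be made logarithmic.

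## References

Atamtürk, A., V. Narayanan. 2008. Polymatroids and mean-risk minimization in discrete optimization. *Operations Research Letters* **36**(5).

Ben-Tal, A., A. Nemirovski. 2001. *Lectures on Modern Convex Optimization*. SIAM.

Bertsimas, D., I. Paschalidis, J. Tsitsiklis. 1994. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability* **4**(1).

Besicovitch, A. S. 1940. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society* **15**.

Davis, J., G. Gallego, H. Topaloglu. 2014. Assortment optimization under variants of the nested logit model. *Operations Research* **62**(2).

Fawzi, H., J. Gouveia, P. Parrilo, J. Saunderson, R. Thomas. 2022. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Review* **64**(4).

Feldman, J., H. Topaloglu. 2015. Capacity constraints across nests in assortment optimization under the nested logit model. *Operations Research* **63**(4).

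Feldman, J., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Operations Research* **65**(5).

Fiorini, S., T. Rothvoß, H. R. Tiwary. 2012. Extended formulations for polygons. *Discrete & Computational Geometry* **48**.

Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1).

Gallego, G., H. Topaloglu. 2014. Constrained assortment optimization for the nested logit model. *Management Science* **60**(10).

Gouveia, J., R. Robinson, R. Thomas. 2015. Worst-case results for positive semidefinite rank. *Mathematical Programming* **153**.

Li, X., Y. Rong, R. Zhang, H. Zheng. 2023. Online advertisement allocation under customer choices and algorithmic fairness. Working paper, August 27.

Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* **10**(2).

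Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer.

Scheiderer, C. 2021. Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry* **5**(1).

Shao, H., A. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Shoup, V., R. Smolensky. 1997. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* **6**.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**(3).

Yu, Q., S. Küçükyavuz. 2023. Strong valid inequalities for a class of concave submodular minimization problems under cardinality constraints. *Mathematical Programming* **201**.

## Appendix: Proof of Statements

### A. Reformulation

**Proof of Proposition 1.** By (1), removing an ad never lowers the click probability of another displayed ad. Hence $\max_S\boldsymbol\theta^\top\boldsymbol\phi(S)=\max_S(\boldsymbol\theta^+)^\top\boldsymbol\phi(S)$ for every $\boldsymbol\theta$. If $\boldsymbol0\le\boldsymbol\alpha\le\boldsymbol\alpha'\in\mathcal A$, then $\boldsymbol\theta^\top\boldsymbol\alpha\le(\boldsymbol\theta^+)^\top\boldsymbol\alpha'\le\max_S\boldsymbol\theta^\top\boldsymbol\phi(S)$. So $\boldsymbol\alpha\in\mathcal A$.

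Let $W(S)$ be the denominator in (1). Suppose $\boldsymbol\alpha=\sum_Sz(S)\boldsymbol\phi(S)$ for a distribution $z$. The measure $\nu(S)=z(S)/W(S)$ has mass $1-\sum_i\alpha_i$. Route $\nu(S)$ along the path labeled $|S_1|,\dots,|S_L|$, and set

$$\boldsymbol y^{\ell k}=\sum_{S:|S_\ell|=k}\nu(S)\,v(S_\ell)^{-\beta_\ell}(1,\boldsymbol1_{S_\ell}).$$

This satisfies (2).

Conversely, let $\mu_U$, for $U\subseteq\mathcal N_\ell$ with $|U|=k$, witness the cone constraint in (2). Give $U$ mass $\mu_Uv(U)^{\beta_\ell}$, and give the rest of $w_{\ell k}$ to the empty set. Decompose the flow into paths. On each path, draw a subset of each nest independently, in proportion to the masses for that path's label. Label $0$ gives the empty set.

This defines a measure $\nu$ on $\mathfrak S$ of mass $1-\sum_i\alpha_i$, with $\alpha_i=\sum_{S\ni i}\nu(S)v_iv(S_\ell)^{-\beta_\ell}$ for $i\in\mathcal N_\ell$. Summing over $i$ gives $\sum_i\alpha_i=\sum_S\nu(S)(W(S)-1)$. So $z=\nu W$ is a probability distribution that yields $\boldsymbol\alpha$. ∎

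**Proof of Lemma 1.** Put $U_f=c_0+\sum_{1\le e<f}c_es_e\le V_{f-1}$. Telescoping gives

$$g(V(\boldsymbol s))-I_g(\boldsymbol s)=\sum_{f:s_f=1}\big[g(U_f+c_f)-g(U_f)-g(V_{f-1}+c_f)+g(V_{f-1})\big].$$

Each term is nonnegative by concavity, so $w\ge I_g(\boldsymbol y)$ holds on $\mathcal K(g,\boldsymbol c)$ for every ordering. For sorted $\boldsymbol y$, with $y_{M+1}=0$, the decomposition

$$\boldsymbol y=\sum_{e=0}^M(y_e-y_{e+1})(1,\boldsymbol s^e)\tag{7}$$

has cost exactly $I_g(\boldsymbol y)$. This proves (a).

In (b), the term for $f$ is at least $\omega c_f(V_{f-1}-U_f)$. A vector off the chain has $s_e=0$ and $s_f=1$ for some $e<f$, and then $V_{f-1}-U_f\ge c_e$.

For (c), use $\Delta_f(g\tilde g)=g(V_{f-1})\Delta_f\tilde g+\tilde g(V_{f-1})\Delta_fg+\Delta_fg\,\Delta_f\tilde g$. Substitute $g(V_{f-1})=g(V_0)+\sum_{e<f}\Delta_eg$, and likewise for $\tilde g$. With $s_f^2=s_f$, the two sides of (3) have equal coefficients. ∎

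**Proof of Lemma 2.** Encode $S=\{n_1<\dots<n_k\}$ by $s_{(i,b)}=\mathbb 1\{n_i>b\}$. This is a bijection onto the binary vectors satisfying (4). Indeed, the first inequality makes row $i$ encode a number $n_i\in[i,N-k+i]$, and the second says that $n_{i+1}>n_i$. Moreover,

$$\boldsymbol1_S=\boldsymbol1_{\{1,\dots,k\}}+\sum_{(i,b)}s_{(i,b)}\big(\boldsymbol1_{\{b+1\}}-\boldsymbol1_{\{b\}}\big),\qquad a_0+\sum_{b\in S}a_b=V(\boldsymbol s).$$

Homogenize the first formula and leave $w$ unchanged to obtain the linear map. Its image contains $\mathcal K_k(g,\boldsymbol a)$. Conversely, the vectors with positive coefficient in (7) are upper level sets of $\boldsymbol y$, so they inherit (4). Since (7) costs $I_g(\boldsymbol y)\le w$, the image lies in $\mathcal K_k(g,\boldsymbol a)$. ∎

**Normalization.** In Appendices B and C we formulate one cone $\mathcal K(h,\boldsymbol c)$, with $h(V)=V^\beta$ and $\gamma=1-\beta$. If $\beta=0$, Lemma 1(a) is already a small linear description, so let $0<\beta<1$. A coordinate with $c_e=0$ enters only through $0\le y_e\le y_0$, and we set it aside. Scaling $\boldsymbol c$ only rescales $w$. By the definition of $\kappa$, we may therefore assume

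$$\sum_{e=0}^Mc_e=1,\qquad c_e\ge1/\kappa,\qquad V(\boldsymbol s)\in[1/\kappa,1].$$

A Minkowski sum of sets is formulated by concatenating their formulations.

### B. Semidefinite Formulations

**Proof of Example 1.** Without slot limits, the proof of Proposition 1 needs no flow. It shows that $\boldsymbol\alpha\in\mathcal A$ exactly when each nest has $\boldsymbol\mu\ge\boldsymbol0$ on its nonempty subsets with $\sum_U\mu_U\boldsymbol1_U=\boldsymbol y^\ell$ and $\sum_U\mu_U\sqrt{v(U)}\le\alpha_0$. Given such $\boldsymbol\mu$, the matrix $Z=\sum_U\mu_U\boldsymbol1_U\boldsymbol1_U^\top/\sqrt{v(U)}$ satisfies (5).

Conversely, sort $\boldsymbol y^\ell$ decreasingly and put $x_i=\sqrt{v_1+\dots+v_i}-\sqrt{v_1+\dots+v_{i-1}}$. Then $v_i=x_i^2+2x_i\sum_{i'<i}x_{i'}$, so $\boldsymbol x^\top Z\boldsymbol x\le\sum_iv_iZ_{ii}\le\alpha_0$. Testing the matrix in (5) on $(1,-\boldsymbol x)$ gives $\boldsymbol x^\top\boldsymbol y^\ell\le\alpha_0$. The left side is the cost of decomposing $\boldsymbol y^\ell$ into its level sets. ∎

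**Proof of Theorem 1.** Write $\beta=p/q$.

*Step 1: A short sum of squares.* We claim that for all $t>0$,

$$1-\beta+\beta t-t^\beta=\sum_{(a,b)\in\mathcal P}\omega_{ab}(t^a-t^b)^2,\tag{8}$$

where $\omega_{ab}>0$, $0\le b<a\le1/2$, and $|\mathcal P|\le2H$ with $H=\lceil\log_2q\rceil$.

List $q-p$ zeros, then $2^H-q$ copies of $\beta$, then $p$ ones, on the leaves of a complete binary tree. Label each node by the mean of its leaves, so the root has label $\beta$. A node whose children have labels $2b\le2a$ satisfies

$$\tfrac12(t^{2a}+t^{2b})-t^{a+b}=\tfrac12(t^a-t^b)^2.$$

Sum these identities with weights $2^{-\text{depth}}$. The left side telescopes to $q2^{-H}(1-\beta+\beta t-t^\beta)$. At most two nodes per level have unequal leaves below them, which proves (8).

*Step 2: The formulation.* Use one block for each scale $U\in\{c_0,4c_0,16c_0,\dots\}$ with $U\le1$. Let $X>0$ be an auxiliary variable. For $(a,b)\in\mathcal P$, define

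$$\chi_1(X)=X^{\beta/2-a}-\tfrac baU^{b-a}X^{\beta/2-b},\qquad\chi_2(X)=X^{\beta/2-b},\qquad\boldsymbol\xi=(\chi_1,\chi_2)\otimes(1,\boldsymbol s).$$

The unknown of the block is a linear functional $\Lambda$ on the span of the functions of $(\boldsymbol s,X)\in\{0,1\}^M\times\mathbb R_{>0}$ that appear below. Concretely, there is one scalar variable for each multilinear monomial in $\boldsymbol s$ of degree at most two, times each of $O(H)$ powers of $X$. Impose

$$\boldsymbol y=\Lambda[(1,\boldsymbol s)],\qquad0\le y_e\le y_0\ \ (0\le e\le M),\qquad w\ge\Lambda\big[\gamma X^\beta+\beta X^{\beta-1}V(\boldsymbol s)\big].\tag{9}$$

For $e,f\ge1$, $i,i'\in\{1,2\}$, and each pair in $\mathcal P$, also impose

$$\Lambda\big[(1-s_e)(U^{\beta-1}-X^{\beta-1})\big]\ge0,\qquad\Lambda\big[\chi_i\chi_{i'}(1-s_e)s_f\big]\ge0,\qquad\Lambda[\boldsymbol\xi\boldsymbol\xi^\top]\succeq0.\tag{10}$$

Let $\mathcal G_U$ be the resulting cone of pairs $(\boldsymbol y,w)$. We show that $\sum_U\mathcal G_U=\mathcal K(h,\boldsymbol c)$.

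*Step 3: The sum contains $\mathcal K(h,\boldsymbol c)$.* For $U\le X\le4U$,

$$(U/X)^{a-b}\ge4^{-(a-b)}\ge1-2(a-b)\ge b/a,$$

where the last step uses $a\le1/2$. So $\chi_1(X)\ge0$. Given $\boldsymbol s$, choose $U$ with $U\le V(\boldsymbol s)\le4U$. Evaluation at $(\boldsymbol s,V(\boldsymbol s))$ satisfies (9) and (10) with $w=h(V(\boldsymbol s))$. Taking $\Lambda=0$ gives the vertical ray.

*Step 4: Each $\mathcal G_U$ lies in $\mathcal K(h,\boldsymbol c)$.* Order the coordinates by decreasing $\boldsymbol y$, and put $E_X(t)=\gamma X^\beta+\beta X^{\beta-1}t-t^\beta$. Interpolation is exact for affine functions, so (9) gives

$$w-I_h(\boldsymbol y)\ge\Lambda[I_{E_X}(\boldsymbol s)].$$

By Lemma 1(a), it suffices to show that the right side is nonnegative. Let $\bar t=\max(t,U)$. Applying (8) at $\bar t/X$ gives

$$E_X(t)=G_1(t)+(U^{\beta-1}-X^{\beta-1})G_2(t)+\sum_{(a,b)\in\mathcal P}\omega_{ab}\,\psi_{ab}(t)^2,$$

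where $G_1(t)=\bar t^\beta-t^\beta-\beta U^{\beta-1}(\bar t-t)$, $G_2(t)=\beta(\bar t-t)$, and

$$\psi_{ab}(t)=\bar t^{\,a}\,\chi_1(X)+\big(\tfrac baU^{b-a}\bar t^{\,a}-\bar t^{\,b}\big)\chi_2(X).$$

Both $G_1$ and $G_2$ are nonincreasing and vanish at $V_M=1$. So $I_{G_1}$ and $I_{G_2}$ are nonnegative combinations of the functions $1-s_e$. Their contributions are nonnegative by (9) and the first constraint in (10).

In $\psi=\psi_{ab}$, the coefficients of $\chi_1$ and $\chi_2$ are nondecreasing in $t$. For the second, the derivative at $t>U$ is $bt^{b-1}((t/U)^{a-b}-1)\ge0$. Hence each $\Delta_e\psi$ is a nonnegative combination of $\chi_1$ and $\chi_2$. By (3),

$$I_{\psi^2}(\boldsymbol s)=I_\psi(\boldsymbol s)^2+2\sum_{e<f}(1-s_e)s_f\,\Delta_e\psi\,\Delta_f\psi.$$

Here $I_\psi$ is a fixed linear combination of the entries of $\boldsymbol\xi$. The last two constraints in (10) therefore give $\Lambda[I_{\psi^2}]\ge0$.

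*Step 5: Size.* There are $O(\log\kappa)$ blocks, each of size $O((M+1)^2\log q)$. Summing over nests and counts gives the bound. The slot network adds $O(nK^2)$. ∎

### C. Second-Order Cone, Power Cone, and Approximate Formulations

We need four lemmas.

**Lemma 3.** *Let $g(V)=A+BV-\sum_{i=1}^J\omega_i/(V+t_i)$, with $J\ge1$ and $\omega_i,t_i>0$. For every $\boldsymbol c\ge\boldsymbol0$ with $c_0>0$, the cone $\mathcal K(g,\boldsymbol c)$ has a linear formulation of size $O(J(M+1)^2)$.*

*Proof.* For each $i$, take a symmetric matrix $Z^i$ indexed by $0,\dots,M$, with

$$Z^i_{ef}\le Z^i_{0f}=Z^i_{ff}\quad(e,f\ge1),\qquad y_e=t_iZ^i_{0e}+\sum_{f=0}^Mc_fZ^i_{ef}\quad(e\ge0).$$

Require also $0\le y_e\le y_0$ for all $e$, and $w\ge Ay_0+B\boldsymbol c^\top\boldsymbol y-\sum_i\omega_iZ^i_{00}$. The generator for $\boldsymbol s$ is feasible with $Z^i=(1,\boldsymbol s)(1,\boldsymbol s)^\top/(V(\boldsymbol s)+t_i)$.

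Conversely, apply (3) to the increasing functions $V+t_i$ and $g_i(V)=-1/(V+t_i)$. It shows that $-1-(V(\boldsymbol s)+t_i)I_{g_i}(\boldsymbol s)$ is a nonnegative combination of the products $(1-s_e)s_f$. Apply the functional $s_es_f\mapsto Z^i_{ef}$, with $s_0=1$. This gives $-Z^i_{00}\ge I_{g_i}(\boldsymbol y)$. So $w\ge I_g(\boldsymbol y)$ for every ordering, and Lemma 1(a) applies. ∎

**Lemma 4.** *For $\eta\in(0,1/2]$, there is a function $g$ as in Lemma 3, with $A=B=0$ and $J=O(\log^2(\kappa/\eta))$, such that $\rho=h-g$ satisfies*

$$\eta|h''|\le\rho''\le3\eta|h''|\quad\text{on }[1/\kappa,1].\tag{11}$$

*In particular, $\rho'$ varies by at most $3\eta\beta\kappa$ on this interval.*

*Proof.* Substituting $t=V\tau$ shows that $|h''(V)|=C_\beta\int_0^\infty t^\beta(V+t)^{-3}dt$ for a constant $C_\beta>0$. The integral in $\tau$ is at least $1/8$. For $\delta<1$, its parts below $\delta$ and above $1/\delta$ are each at most $\delta$. Restricting $t$ to $[\delta/\kappa,1/\delta]$ therefore causes relative error at most $16\delta$.

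Split this range into $O(\log(\kappa/\delta))$ intervals, each contained in some $[u,2u]$. On each, Carathéodory's theorem gives a positive measure with at most $N$ atoms and the same moments of degree below $N$ as $t^\beta dt$. Now

$$(V+t)^{-3}=(V+3u/2)^{-3}(1+\zeta)^{-3},$$

where $\zeta$ is affine in $t$ and $|\zeta|\le1/3$. Truncating the series in $\zeta$ shows that replacing the measure causes relative error $O(N^23^{-N})$.

Choose $\delta=\eta/64$ and $N=O(\log(1/\eta))$ so that the total relative error is at most $\eta/2$. Multiply all masses by $1+2\eta$. The result has the form $\sum_i2\omega_i(V+t_i)^{-3}=|g''(V)|$ and lies between $(1+\eta)|h''|$ and $(1+3\eta)|h''|$. This is (11). Integrating it and using $h'(1/\kappa)\le\beta\kappa$ gives the last claim. ∎

**Lemma 5 (Exact correction).** *Suppose $h(V)=\Phi(V,g(V))$ on $[1/\kappa,1]$, where $g$ is continuous. Let $\Phi$ be convex and differentiable on $[1/\kappa,1]\times[\min g,\infty)$, and nondecreasing in its second argument. Let $T_{V'}$ be its tangent plane at $(V',g(V'))$, and suppose that*

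$$T_{V'}(V,g(V))\ge h(V)-\beta\gamma\kappa^{-2}\qquad\text{for all }V,V'\in[1/\kappa,1].\tag{12}$$

*Then $\mathcal K(h,\boldsymbol c)=\sum_{k=0}^M\mathcal G_k$, where*

$$\mathcal G_k=\big\{(\boldsymbol y,w):\ (\boldsymbol y,w')\in\mathcal K_k(g,\boldsymbol c)\ \text{ and }\ w\ge y_0\,\Phi(\boldsymbol c^\top\boldsymbol y/y_0,\,w'/y_0)\ \text{ for some }w'\big\}.$$

*At $y_0=0$, this is read as $\boldsymbol y=\boldsymbol0$ and $w\ge0$.*

*Proof.* Each $\mathcal G_k$ is a convex cone containing the generators of $\mathcal K(h,\boldsymbol c)$ that have $k$ ones. This gives one inclusion.

For the other, take $(\boldsymbol y,w)\in\mathcal G_k$ with $y_0=1$, and fix any ordering. Let $T$ be the tangent plane at the chain value $V_k$. It is nondecreasing in its second argument. So for some distribution $\boldsymbol\mu$ on vectors with $k$ ones and with mean $\boldsymbol y$,

$$w\ge T(\boldsymbol c^\top\boldsymbol y,w')\ge\sum_{\boldsymbol s}\mu_{\boldsymbol s}\,T\big(V(\boldsymbol s),g(V(\boldsymbol s))\big).$$

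At $\boldsymbol s=\boldsymbol s^k$, the value of $T$ is $h(V_k)=I_h(\boldsymbol s)$. Every other $\boldsymbol s$ in the sum is off the chain. Since $h''\le-\beta\gamma$ on $(0,1]$, inequality (12) and Lemma 1(b) give

$$T\big(V(\boldsymbol s),g(V(\boldsymbol s))\big)\ge h(V(\boldsymbol s))-\beta\gamma\kappa^{-2}\ge I_h(\boldsymbol s).$$

Hence $w\ge I_h(\boldsymbol y)$, and Lemma 1(a) applies. ∎

**Lemma 6.** *Let $\beta=p/q$, and let $\rho$ be as in Lemma 4. The cone generated by $(0,0,1)$ and the points $(1,V,\rho(V))$, $V\in[1/\kappa,1]$, has a second-order cone formulation of size polynomial in $q$, $J$, and $\log\kappa$.*

*Proof.* Put $u=V^{1/q}$, $d=q(J+1)$, and $Q(u)=\prod_i(u^q+t_i)$. Then $Q$, $u^qQ$, and $P=Q\,\rho(u^q)$ are polynomials of degree at most $d$. Partition $[1/\kappa,1]$ into $O(J\log\kappa)$ intervals whose endpoints have ratio at most $1+1/(J+2)$.

Fix one interval and a point $V'=(u')^q$ in it. The tangent gap has a double root, so

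$$P(u)-Q(u)\big[\rho(V')+\rho'(V')(u^q-V')\big]=(u-u')^2\sigma(u),\tag{13}$$

where $\sigma$ is a polynomial of degree at most $d-2$. By Taylor's theorem and the mean value theorem, $\sigma(u)=\tfrac12Q(u)\rho''(\tilde V)(q\tilde u^{q-1})^2$, with $\tilde V$ and $\tilde u^q$ in the interval. There, the three variable factors are positive and change by factors at most $\exp(1)$, $27/4$, and $9/4$. The second bound uses (11). So $\max\sigma\le42\min\sigma$.

Cut the interval into $200d^2$ pieces of equal length in $u$. On one piece, let $z\in[0,1]$ be the affine coordinate and write $\sigma=\sum_i\sigma_iz^i$. Markov's inequality states that a polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le(2d^2/\ell_0)\max|f|$ on an interval of length $\ell_0$. Iterating it on the whole interval gives

$$\sum_{i\ge1}|\sigma_i|\le(\exp(1/100)-1)\max\sigma\le\sigma_0.$$

Thus, for every $V'$ in the piece, $\sigma$ is a nonnegative combination of the polynomials $1\pm z^i$, $1\le i\le d-2$.

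For this piece $[V^-,V^+]$, take a linear functional $\Lambda$ on polynomials of degree at most $d$. Impose

$$\Lambda\left[(1\pm z^i)\begin{pmatrix}1&z\\z&z^2\end{pmatrix}\right]\succeq0\qquad(1\le i\le d-2),$$

$$y_0=\Lambda[Q],\qquad x=\Lambda[u^qQ],\qquad w\ge\Lambda[P],\qquad V^-y_0\le x\le V^+y_0.$$

Evaluation at $u$, divided by $Q(u)$, shows that each point $(1,V,\rho(V))$ of the piece is feasible. Conversely, $y_0\ge0$, and (13) gives $w\ge y_0\rho(V')+\rho'(V')(x-V'y_0)$ for every $V'$ in the piece. If $y_0>0$, the choice $V'=x/y_0$ gives $w\ge y_0\rho(x/y_0)$. If $y_0=0$, then $x=0$ and $w\ge0$. The sum of these cones over all pieces is the required cone. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $\eta=\gamma/(3\kappa^3)$. Since $\gamma\ge1/q$, we have $J=O(\log^2(q\kappa))$. Take $\Phi(V,w')=\rho(V)+w'$. Its tangent gap is at most the variation of $\rho'$, which is at most $3\eta\beta\kappa=\beta\gamma\kappa^{-2}$. So Lemma 5 applies.

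Each cone $\mathcal K_k(g,\boldsymbol c)$ has a linear formulation of size $O(J(M+1)^4)$, by Lemmas 2 and 3. The remaining constraint of $\mathcal G_k$ says that $(y_0,\boldsymbol c^\top\boldsymbol y,w-w')$ lies in the cone of Lemma 6. Proposition 1 and Lemma 2 assemble these pieces into a formulation of $\mathcal A$. ∎

**Proof of Theorem 3.** (a) Choose a rational $\beta'\in(0,\beta)$ with $\delta:=\beta/\beta'-1\le\beta\gamma/(2\kappa^3)$. Its denominator can be $O(\kappa^3/(\beta^2\gamma))$. Take $g(V)=V^{\beta'}$ and $\Phi(V,w')=(w')^{1+\delta}$.

The values of $g$ lie in $[1/\kappa,1]$. There, the derivative of $\Phi$ varies by $(1+\delta)(1-\kappa^{-\delta})\le2\delta\ln\kappa\le\beta\gamma\kappa^{-2}$. So (12) holds and Lemma 5 applies.

Lemma 2 and the construction for Theorem 1 give a semidefinite formulation of each $\mathcal K_k(g,\boldsymbol c)$. That construction needs only $V_M/V_0\le\kappa$, which Lemma 2 preserves. The remaining constraint of $\mathcal G_k$ is the power cone constraint $w^{1/(1+\delta)}y_0^{\delta/(1+\delta)}\ge w'$.

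(b) Apply Lemma 4 with $\eta=\varepsilon/(3\kappa^2)$. Let $\tilde h$ be $g$ plus the chord of $\rho$ over $[1/\kappa,1]$. On this interval, $0\le\tilde h-h\le3\eta\kappa=\varepsilon/\kappa\le\varepsilon h$. Define $\mathcal A_\varepsilon$ by using $\tilde h$ in place of $h$ in (2), for each nest and count.

The cones shrink, so $\mathcal A_\varepsilon\subseteq\mathcal A$. Given $\boldsymbol\alpha\in\mathcal A$, divide $\boldsymbol\alpha$ and every $\boldsymbol y^{\ell k}$ by $1+\varepsilon$. Send the additional flow along the path whose labels are all zero. This shows that $\boldsymbol\alpha/(1+\varepsilon)\in\mathcal A_\varepsilon$. Lemmas 2 and 3 give the size. ∎

### D. Lower Bounds

**Proof of Theorem 4.** For each nonempty $S\in\mathfrak S$, put $x_S=v(S)^\gamma$.

*Step 1: Each offer-set gives a vertex.* The face $\{\alpha_i=0\text{ for }i\notin S\}$ of $\mathcal A$ is $\operatorname{conv}\{\boldsymbol\phi(U):U\subseteq S\}$. On it, the total click probability has the unique maximizer $\boldsymbol\phi(S)$, with value $x_S/(1+x_S)$. So $\boldsymbol\phi(S)$ is a vertex of $\mathcal A$.

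*Step 2: A dimension bound for linear formulations.* Let $\mathcal D$ be a family of $D'$ nonempty offer-sets. Suppose that the $2^{D'}$ products $\prod_{S\in\mathcal I}x_S$, $\mathcal I\subseteq\mathcal D$, are linearly independent over $\mathbb Q$. We show that (6) holds with $D'$ in place of $D$.

Take a linear formulation of size $R$ in which $E$ has independent rows. Let $\boldsymbol\tau$ list the entries of $E$ and $\boldsymbol b$, and the coefficients of the affine function $\boldsymbol z\mapsto\sum_i\alpha_i$. It has at most $(R+1)^2$ entries.

Each vertex of $\mathcal A$ is the image of a basic feasible solution. By Cramer's rule and Step 1, $x_S=P_S(\boldsymbol\tau)/Q_S(\boldsymbol\tau)$ for integer polynomials $P_S,Q_S$ of degree at most $R+1$, with $Q_S(\boldsymbol\tau)\ne0$. The $2^{D'}$ polynomials

$$\prod_{S\in\mathcal I}P_S\prod_{S\in\mathcal D\setminus\mathcal I}Q_S$$

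take $\mathbb Q$-linearly independent values at $\boldsymbol\tau$, so they are linearly independent over $\mathbb Q$. Their degrees are at most $D'(R+1)$. Counting monomials gives

$$2^{D'}\le\big(D'(R+1)+1\big)^{(R+1)^2}.$$

If $R+1\le D'$, the base is at most $(D'+1)^2$, and (6) follows. If $R+1>D'$, it is immediate.

*Step 3: Independence for almost all weights.* Consider the functions $f_{\boldsymbol\nu}(\boldsymbol v)=\prod_Sv(S)^{\gamma\nu_S}$. Let $\boldsymbol\nu$ range over $\{0,1\}^D$ if $\gamma$ is rational, and over $\mathbb Z_{\ge0}^D$ otherwise.

Choose $\boldsymbol v^0>\boldsymbol0$ such that the averages $t_S=v^0(S)/|S|$ are distinct. On the line $\boldsymbol v^0+t\boldsymbol1$, we have $v(S)=|S|(t+t_S)$. Analytic continuation in $t$ around $-t_S$ multiplies $f_{\boldsymbol\nu}$ by $\exp(2\pi\mathrm i\gamma\nu_S)$. Distinct $\boldsymbol\nu$ have distinct lists of multipliers. Joint eigenvectors with distinct lists of eigenvalues are linearly independent, so the $f_{\boldsymbol\nu}$ are linearly independent.

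Every nontrivial rational combination of them is therefore a nonzero real-analytic function on $\mathbb R^n_{>0}$, and its zero set is null. There are countably many such combinations. So for almost every $\boldsymbol v$, the numbers $f_{\boldsymbol\nu}(\boldsymbol v)$ are linearly independent over $\mathbb Q$. Step 2 now gives (a). For irrational $\gamma$, we have also shown that the $D$ numbers $x_S$ are algebraically independent.

*Step 4: Integer weights.* By its base-$b$ expansion, every positive integer below $b^K$ equals $v(S)$ for some $S$ with $|S|\le K$. Let $\mathcal D$ contain one such set for each prime below $b^K$. Besicovitch (1940) proved that, for distinct primes $p_1,\dots,p_{D'}$, the numbers $\prod_ip_i^{k_i/q}$ with $0\le k_i<q$ are linearly independent over $\mathbb Q$. Let $q$ be the denominator of $\gamma$ and take $k_i\in\{0,q\gamma\}$. Step 2 gives (b). The last claim follows because there are $\Theta(2^n/n)$ primes below $2^n$.

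*Step 5: Irrational parameters.* A semidefinite formulation of size $R$ has $R\ge\dim\mathcal A=n$. After redundant equations are removed, its equations and affine map have at most $2R(R+1)$ coefficients.

The finite vertex set of $\mathcal A$ is first-order definable over the real field from these coefficients. By Tarski–Seidenberg quantifier elimination, every vertex coordinate is algebraic over the field they generate. By Step 1, so is every $x_S$. For almost every $\boldsymbol v$, Step 3 then forces this field to have transcendence degree at least $D$. Hence $2R(R+1)\ge D$, which gives (c). ∎

**Proof of Corollary 1.** For $\gamma=1$, Proposition 1 and Lemmas 1 and 2 give a linear formulation of polynomial size. For rational $\gamma$, apply Theorem 2. For the converses, take one nest and $K=n$. Choose $\boldsymbol v$ within $1/4$ of $(1,2,\dots,n)$ in each coordinate and outside the null set of Theorem 4. Then $\kappa=O(n^2)$ and $D=2^n-1$, so parts (a) and (c) give exponential lower bounds. ∎
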